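# Proximal Causal Inference with a Binary Negative Control Treatment: Generic Identification and Nearly Root-n Estimation for Continuous Exposures

Claude

*Autonomous unpublished manuscript*

### Abstract

Proximal methods usually require a negative control treatment that varies as richly as the unmeasured confounder. We show that, for a continuous exposure, a binary one can be enough, even when the outcome is binary and the confounder is continuous and multivariate.

We assume that the negative control outcome is independent of the other variables given the confounder, and that it supplies a bridge function for every smooth function of the confounder. We also assume that the binary proxy responds to the features of the confounder that drive exposure, and that the latent regressions have many more derivatives in the confounder than in the dose. Then, for almost every outcome regression in the sense of prevalence, the dose-response curve and the mean under every modified treatment policy are identified. No treatment bridge function is needed.

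Over bounded classes with a confounder density bounded below and no continuous covariates, a minimum distance estimator has risk $O(\rho^{-1}n^{-(1-\eta)/2})$ for regular policies, again at almost every regression. Here $\rho$ is the strength of the binary proxy, and $\eta\to0$ as smoothness in the confounder grows. Under a nondegeneracy condition, the order $\min\{1,\rho^{-1}n^{-1/2}\}$ cannot be beaten. Counterexamples show that neither the conditional independence assumption nor the continuity of the exposure can simply be dropped.

**Keywords:** Bridge functions; Modified treatment policy; Negative control variables; Prevalence; Unmeasured confounding; Weak proxies

## 1 Introduction

Vaccine researchers want to know whether raising an antibody titer would lower the risk of disease. Modified treatment policies (MTPs) make this question precise by changing each participant's natural titer according to a given rule (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Because titers are not randomized, the answer may be confounded by unmeasured immune capacity $U$.

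Olivas-Martinez, Gilbert and Rotnitzky (2025), hereafter OGR, addressed this problem with proximal causal inference (Miao et al., 2018; Kallus et al., 2021; Cui et al., 2024). Their method uses a negative control treatment $Z$ and a negative control outcome $W$, both of which must be strong proxies of $U$. Rotnitzky (2026) singles out two limitations: such pairs are hard to find, and weak proxies call for large samples.

A rich $Z$ is required in both of the main approaches to proxies, which Guo et al. (2025) compare.

- The bridge function approach needs $Z$ to be complete for $U$, or a treatment bridge function to exist. A binary $Z$ cannot be complete for more than two latent classes. It admits a latent treatment bridge only if the latent density ratio is an affine function of $P(Z=1\mid A,U)$ at each level of the exposure $A$.
- The array decomposition approach (Kuroki and Pearl, 2014; Deaner, 2023, building on Hu and Schennach, 2008) adds an independence assumption between $W$ and the outcome $Y$, and treats each exposure level separately. When $Z$ and $Y$ are binary, the condition of Kruskal (1977) again allows only two latent classes.

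In this paper we show that variation in a continuous exposure can replace the richness of $Z$. We adopt the conditional independences of the second approach and keep $W$ strong. Under smoothness and relevance conditions, a binary $Z$ then identifies all MTP means for almost every outcome regression, whatever the dimension of $U$. On bounded classes, regular MTP means can moreover be estimated at nearly the parametric rate, and weakness of $Z$ costs a single factor $1/\rho$.

Several earlier ideas are related. For finitely many latent classes, pooling populations that share a measurement law goes back to Hui and Walter (1980). Its algebra is that of coupled tensor decompositions (Sørensen and De Lathauwer, 2015), and our use of $2\times2$ determinants follows the rank-one criterion of Jiang and Sidiropoulos (2004). Those results are finite dimensional. Binary instruments identify effects of continuous treatments under rank invariance or copula restrictions (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Chernozhukov et al., 2024), which we do not impose. Nagasawa (2018) builds a control function from one proxy, under a support condition that a binary $Z$ typically fails. Our genericity argument adapts the covering and random perturbation method of Hunt and Kaloshin (1999). To our knowledge, the results below are the first to handle a continuous confounder with binary $Z$ and $Y$ without a structural restriction on how dose and confounder interact.

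Section 2 explains the idea in a vaccine trial. Section 3 gives the identification results and their limits. Section 4 treats estimation, and Section 5 concludes. Proofs are in the Appendix.

## 2 Motivating Example

In OGR's analysis of the ENSEMBLE trial, $A$ is a neutralizing antibody titer, $Y$ indicates COVID-19, $Z$ is a binding antibody concentration, and $W$ records other respiratory illness. The validity of $Z$ rests on binding antibodies having no protective effect of their own. A randomized choice between two doses of one vaccine may be easier to defend as a negative control treatment, but it is binary.

To see how it can still be used, weight the participants by a function $h(W)$, possibly taking negative values. If $W$ is related to the other variables only through $U$, this changes the distribution of $U$ and nothing else.

If the weights isolate a single level of $U$, then $Y$ and $Z$ are independent at every titer in the weighted population. If the weights mix several levels, $Y$ and $Z$ are associated unless the contributions cancel. One titer gives one equation for $h$, which is far too few. However, the same $h$ must work at all titers, because the law of $W$ given $U$ does not involve $A$. The main work is to show that cancellation at all titers is exceptional, even approximately and even for very large weights.

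## 3 Target of Inference and Identification

We observe independent copies of $O=(A,Z,W,Y)$, where $A\in[0,1]$, $Z,Y\in\{0,1\}$ and $W\in\mathbb R^p$. The confounder $U$ has an unknown law $\mu$ on $\mathcal U=[0,1]^d$, which may be discrete, continuous or singular. We work within one stratum of any baseline covariates. Let $f(a,u)$ be the density of $A$ given $U=u$, and let

$$\pi(a,u)=P(Z=1\mid A=a,U=u),\qquad e(a,u)=E(Y\mid A=a,U=u).$$

For a measurable policy $q:[0,1]\to[0,1]$, the target is $\psi_0=E[Y\{q(A)\}]$. We call $q$ *regular* if it is continuous and piecewise $C^2$ on finitely many closed intervals, with $q'$ positive and bounded away from zero. The tapered shift of OGR is regular.

### 3.1 Proximal Identifying Assumptions

Fix integers $k\ge1$ and $s\ge 2$. Let $\mathcal E=C^k([0,1];C^s(\mathcal U))$ be the Banach space of functions with continuous derivatives $\partial_a^i\partial_u^\beta$ for $i\le k$ and $|\beta|\le s$.

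**Assumption 1** (Consistency and latent randomization). $Y=Y(A)$ and $E\{Y(a')\mid A=a,U=u\}=e(a',u)$.

**Assumption 2** (Negative controls). (i) $Z\perp Y\mid A,U$ and (ii) $(A,Z,Y)\perp W\mid U$.

**Assumption 3** (Smoothness and positivity). $f,\pi,e\in\mathcal E$. For every $u\in\mathcal U$, $f(\cdot,u)$ is a strictly positive density and $0\le\pi,e\le1$.

**Assumption 4** (Strong negative control outcome). Every $\varphi\in C^s(\mathcal U)$ has a bridge function, that is, an $h\in\mathcal L^2(W)$ with $E\{h(W)\mid U\}=\varphi(U)$.

Let $\mathcal M$ be the set of laws $\theta$ of $(U,O)$ satisfying Assumptions 2–4, and let $P_\theta$ be the induced law of $O$. Define

$$S(a,a')=E\{f(a,U)e(a',U)\},\qquad \psi(\theta)=\int_0^1S\{a,q(a)\}\,da .$$

Under Assumption 1, the true law $\theta_0$ satisfies $\psi_0=\psi(\theta_0)$ and $E\{Y(a')\}=\int S(a,a')\,da$. For one policy, Assumption 1 is needed only at $a'=q(a)$.

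Assumption 2(ii) is stronger than its counterpart in OGR because it includes $Y$. Common causes of $W$ and $Y$ must therefore be counted in $U$. The next assumption does not ask $Z$ to detect them. It is imposed only on the true law.

**Assumption 5** (Relevance). For some $\rho\in(0,1]$,

$$\pi(a,u)=\pi_0(a)+\rho\,\xi(a,u).\tag{1}$$

There is a $C^s$ map $\iota:\mathcal U\to\mathcal T=[0,1]^{d_0}$ such that $f(a,u)=f^\circ\{a,\iota(u)\}$ and $\xi(a,u)=\xi^\circ\{a,\iota(u)\}$, with $f^\circ,\xi^\circ\in C^k([0,1];C^s(\mathcal T))$. For some doses $a_1,\dots,a_m$, the map $x^0(t)=\{\xi^\circ(a_l,t)\}_{l\le m}$ is injective on $\mathcal T$ and has an injective derivative everywhere.

One may take $\iota$ to be the identity. If $(A,Z)$ depends on $U$ through a scalar index, the last condition holds when $\pi$ has a nowhere vanishing derivative in that index at a single dose.

**Example 1** (Strong negative control outcomes). Assumption 4 holds if $U$ is finite and the laws of $W$ given $U$ are linearly independent. It also holds if $W$ is an unknown coordinatewise increasing transformation of $U+\varepsilon$, where $\varepsilon$ is independent of $U$ and has independent standard Laplace coordinates. Before the transformation, a bridge is $\prod_i(1-\partial_i^2)\varphi$, for a compactly supported extension of $\varphi$. The assumption fails when $U$ has a density and the noise is Gaussian. The model does not specify the law of $W$ given $U$.

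**Remark 1.** Assumption 4 is unavoidable for any method that needs a latent outcome bridge for almost every $e\in\mathcal E$, in the sense defined below. The regressions having such a bridge form a Borel linear subspace of $\mathcal E$. A proper subspace meets each line in a transverse direction at most once, so it is negligible. The subspace must therefore be all of $\mathcal E$, and taking $e(a,u)=\varphi(u)$ gives Assumption 4.

### 3.2 Identification

A Borel set $\mathcal E_0\subset\mathcal E$ is *prevalent* if there is a random element $X$ of $\mathcal E$, with compactly supported law, such that $P(e_*+X\in\mathcal E_0)=1$ for every $e_*\in\mathcal E$ (Hunt et al., 1992). In finite dimensions, prevalence means that the complement has Lebesgue measure zero. Prevalent sets are dense, and countable intersections of them are prevalent. Andrews (2017) uses the same notion to argue that completeness is generic.

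**Theorem 1.** *Let $s\ge400kd$, and fix $f$ and $\xi$ as in Assumptions 3 and 5. There is a prevalent set $\mathcal E_0\subset\mathcal E$ with the following property. Suppose that $\theta_0\in\mathcal M$ has exposure density $f$, satisfies (1), and has outcome regression $e\in\mathcal E_0$. Then every $\theta'\in\mathcal M$ with $P_{\theta'}=P_{\theta_0}$ has the same function $S$ as $\theta_0$. Hence, under Assumption 1, the dose-response curve and all MTP means are identified.*

The set $\mathcal E_0$ does not depend on $\mu$, $\pi_0$, $\rho$ or the law of $W$ given $U$. The competing law $\theta'$ need not be generic, need not satisfy Assumption 5, and need not be close to $\theta_0$. We have not optimized the constant 400.

A prevalent set may miss any given parametric family. We therefore treat a standard family separately. For this, and for estimation, we use a bounded version of the model.

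**Assumption 6** (Bounded class). For given $M$ and an integer $\kappa\le s$:

1. The norms of $f,\pi,e$ in $\mathcal E$ are at most $M$, and $f\ge1/M$.
2. $\mu$ has a density that is at least $1/M$ on $\mathcal U$.
3. Every $\varphi\in C^\kappa(\mathcal U)$ has a bridge $h(w)=\int 1(w\le t)\,dH(t)$, where $H$ is a signed measure on $(-\infty,\infty]^p$ with total variation at most $M\|\varphi\|_{C^\kappa}$.

Let $\mathcal M_M$ be the set of laws in $\mathcal M$ satisfying Assumption 6. In the Laplace example, the third condition holds with $\kappa=3d$.

**Theorem 2.** *Let $\theta_0$ satisfy Assumption 2 with $U\in[0,1]$ and*

$$p(a,z\mid u)=m_z(a)\,\zeta(u)\exp\{u(\gamma_1a+\gamma_2z)\},\qquad e(a,u)=\operatorname{expit}(\beta_0+\beta_1a+\beta_2u).$$

*Here $m_0,m_1$ are positive and continuous, $\zeta$ is the normalizing factor, and $\gamma_1\gamma_2\beta_1\beta_2\ne0$. Let $\theta'$ belong to some class $\mathcal M_M$, of any latent dimension, and suppose that its $f',\pi',e'$ have bounded $u$-derivatives of every order. If $P_{\theta'}=P_{\theta_0}$, then the two laws have the same function $S$.*

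This family includes truncated Gaussian exposures with logistic models for $Z$ and $Y$. The competing law is again nonparametric.

### 3.3 Limits of the Result

**Proposition 1.**

*(i) Let $\theta_0\in\mathcal M$ have $0<e<1$, and let $q$ be regular. Suppose that the laws of $W$ given $U=u$ are all bounded below by one nonzero measure. Suppose also that, for some $a_0\in(0,1)$, the functions $1$, $\pi\{q(a_0),\cdot\}$ and $f(a_0,\cdot)/f\{q(a_0),\cdot\}$ are linearly independent in $\mathcal L^2(\mu)$. If Assumption 2(ii) is weakened to $(A,Z)\perp W\mid U$, then $\psi_0$ is not identified.*

*(ii) Suppose instead that $A$ takes $J$ values, $U$ takes $K\ge J+2$ values, and $q$ is not the identity. Let $W$ be finite, with strictly positive and linearly independent laws given $U$. Under Assumptions 1, 2 and 4, $\psi_0$ is not identified for Lebesgue almost every $(f,\pi,e)$.*

Thus Theorem 1 needs both the additional independence and the many exposure levels. Part (ii) also explains why more smoothness is required in $u$ than in $a$: the effective number of doses has to exceed the effective number of latent classes.

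## 4 Estimation

For two laws of $O$, define

$$D(P,P')=\sup\big|(P-P')\{Z^zY^y\,1(A\in I,\ W\le t)\}\big|,$$

where the supremum is over $z,y\in\{0,1\}$, intervals $I$ and $t\in(-\infty,\infty]^p$. Let $\mathbb P_n$ be the empirical law. Choose $\hat\theta\in\mathcal M_M$ to minimize $D(P_\theta,\mathbb P_n)$ up to $1/n$, and set $\hat\psi=\psi(\hat\theta)$. This is a minimum distance estimator in the sense of Wolfowitz (1957). It uses the class $\mathcal M_M$, but no bandwidth, no penalty and no knowledge of $\rho$. Its risk is understood as an outer expectation.

To state a lower bound, let $\alpha(a,u)=f(a,u)/f\{q(a),u\}$ and

$$\Gamma=\iiint f\{q(a),u'\}\,[e\{q(a),u\}-e\{q(a),u'\}]\,\{\alpha(a,u)-\alpha(a,u')\}\,da\,d\mu(u)\,d\mu(u').$$

**Theorem 3.** *Let $q$ be regular and suppose $\eta:=(100kd+8\kappa)/s<1$. Fix $f$ and $\xi$ as in Assumptions 3 and 5. There is a prevalent set $\mathcal E_1\subset\mathcal E$ with the following property. Let $\theta_0\in\mathcal M_M$ have exposure density $f$, satisfy (1), and have $e\in\mathcal E_1$. Put*

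$$\mathcal N_n=\{\theta\in\mathcal M_M:D(P_\theta,P_{\theta_0})\le n^{-1/2}\}.$$

*Then, with constants $C,c>0$ that do not depend on $n$, $\rho$ or $\pi_0$:*

*(i) For every $\theta'\in\mathcal M_M$,*
$$|\psi(\theta')-\psi(\theta_0)|\le C\rho^{-1}D(P_{\theta'},P_{\theta_0})^{1-\eta}.$$

*(ii) The estimator satisfies*
$$\sup_{\theta\in\mathcal N_n}E_\theta|\hat\psi-\psi(\theta)|\le C\rho^{-1}n^{-(1-\eta)/2}.$$

*(iii) If, in addition, $\theta_0\in\mathcal M_{M/2}$, $1/M\le\pi,e\le1-1/M$ and $\Gamma\ne0$, then every estimator $\tilde\psi$ satisfies*
$$\sup_{\theta\in\mathcal N_n}E_\theta|\tilde\psi-\psi(\theta)|\ge c\min\{1,\rho^{-1}n^{-1/2}\}.$$

Under these conditions, consistent estimation over $\mathcal N_n$ is possible if $\rho\, n^{(1-\eta)/2}\to\infty$ and impossible if $\rho\, n^{1/2}$ stays bounded. The dimension of $U$ and the ill-posedness of $W$ affect the exponent only through $\eta$.

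**Remark 2.** The condition $\Gamma\neq0$ is generic under confounding. As a function of $e$, $\Gamma$ is integration against a signed measure. Substituting $e\{q(a),u\}=\alpha(a,u)$ shows that this measure is nonzero unless $\alpha(a,U)$ is degenerate for almost every $a$.

**Remark 3.** Graham and Rotnitzky (2026) show that functionals of solutions to ill-posed equations are typically discontinuous in the observed law when only minimal conditions are imposed. Part (i) does not conflict with this, since it concerns a bounded latent class and its constant depends on $e$.

## 5 Discussion

The defining exclusion restriction of a negative control outcome holds at all doses simultaneously. Under our assumptions, using it across doses replaces a complete negative control treatment by a single relevant bit, at almost no cost in the rate.

Several questions remain. We do not characterize the exceptional regressions, and our smoothness requirements are surely larger than necessary. Severely ill-posed negative control outcomes are not covered. We give neither a limit distribution nor an efficient algorithm for $\hat\psi$, and the rates do not cover continuous baseline covariates.

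## Appendix A. Three Lemmas

Throughout, $C$ denotes a constant that may change between occurrences, and $\sigma=s/d$. A *dyadic* number is an integer power of 2.

**Expansions.** Reflection across faces, followed by a cutoff, extends functions on a cube linearly to functions supported in a slightly larger cube. This operator is bounded on $C^r$ for every $r\le s$. Expanding the extension in a real Fourier series, ordered by frequency, gives functions $\varphi_j$ and linear coefficient maps $g\mapsto g_j$ such that, on $\mathcal U$,

$$g=\sum_{j\ge1} g_j\varphi_j,\quad |\varphi_j|\le1,\quad\|\varphi_j\|_{C^s}\le Cj^{\sigma},\quad|g_j|\le Cj^{1-\sigma}\|g\|_{C^{s-1}}.\tag{2}$$

**A weak norm.** For an interval $I$, let $\|F\|_I$ be the supremum of $|\int_{I'}F|$ over subintervals $I'\subset I$. Write $\|F\|_*=\|F\|_{[0,1]}$. Integration by parts gives

$$\|GF\|_I\le\{\sup|G|+\operatorname{Var}(G)\}\,\|F\|_I,\tag{3}$$

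where $\operatorname{Var}$ is total variation. Lipschitz norms below include the supremum norm. Call a finite measure $\nu$ on $[0,1]^2$ *regular* if, for continuous $F$ and $G$,

$$\Big|\int F(a)G(a')\,d\nu\Big|\le C\min\{\|F\|_*\|G\|_{\rm Lip},\ \|F\|_{\rm Lip}\|G\|_*\}.$$

Lebesgue measure on a rectangle is regular. For a regular policy, so is the image of Lebesgue measure under $a\mapsto(a,q(a))$, by (3) and a change of variables. Put $\Psi_\nu(u)=\int f(a,u)e(a',u)\,d\nu$, so that $\int\Psi_\nu\,d\mu=\int S\,d\nu$.

**Signed populations.** For a signed measure $\lambda$ on $\mathcal U$ with total variation $\|\lambda\|$, write $\lambda[g]=\int g\,d\lambda(u)$. This is a function of $a$ if $g$ is. Define

$$Q_\lambda[g]=\lambda[f]\,\lambda[f\xi g]-\lambda[f\xi]\,\lambda[fg].$$

Let $p_{zy}=f\pi^ze^y$ for $z,y\in\{0,1\}$. By (1),

$$\rho\,Q_\lambda[e]=\lambda[p_{00}]\lambda[p_{11}]-\lambda[p_{10}]\lambda[p_{01}].\tag{4}$$

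A weight $h(W)$ defines the measure $\lambda_h[g]=E\{h(W)g(U)\}$, with $\|\lambda_h\|\le E|h(W)|$. By Assumption 2,

$$E\{h(W)Z^zY^y1(A\in I)\}=\int_I\lambda_h[p_{zy}]\,da.\tag{5}$$

Primes denote the same objects under $\theta'$. Note that $p'_{00}p'_{11}=p'_{10}p'_{01}$.

For dyadic $N\ge 2$ and $1\le i\le N$, let $I_{N,i}$ be the middle third of $[(i-1)/N,i/N]$. Call $i$ *bad for $(\lambda,\tau)$* if

$$\|Q_\lambda[\varphi_j]\|_{I_{N,i}}>\tau N^{k+2}j^{\sigma+2}\quad\text{for some }j.\tag{6}$$

This property does not involve $e$.

**Lemma 1** (Cancellation is exceptional). *Let $b\ge1$ and $\sigma\ge6b+4$. Let $\mathcal E(b)$ be the set of $e\in\mathcal E$ such that the following holds for all large dyadic $N$: if $\|\lambda\|\le N^b$, $\tau\in[N^{-b},1]$ is dyadic and $\|Q_\lambda[e]\|_*<\tau$, then at most $N^{3/4}$ indices are bad for $(\lambda,\tau)$. Then $\mathcal E(b)$ is prevalent.*

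*Proof.* For each $N$, the set of $e$ violating the property is a union of open sets. Hence $\mathcal E(b)$ is Borel.

Take a smooth $\chi$ supported in $(0,1)$ and equal to 1 on $[1/3,2/3]$. With independent $\omega_{Nij}$ uniform on $[-1,1]$, set

$$X(a,u)=\sum_{N=2,4,8,\dots}N^{-k-1}\sum_{i=1}^N\chi(Na-i+1)\sum_{j\ge1}j^{-\sigma-2}\,\omega_{Nij}\,\varphi_j(u).$$

The term of level $N$ has norm at most $C/N$ in $\mathcal E$, and the series converges uniformly in $\omega$. Thus $X$ is a continuous image of a compact cube. Fix $e_*$ and let $e=e_*+X$. Its norm has a deterministic bound.

Let $J=\lceil N^{1/2}\rceil$. Partition $\{\|\lambda\|\le N^b\}$ according to the cube of side $N^{-2b-1}$ that contains $(\lambda[\varphi_j])_{j\le J}$. Choose a representative $\lambda^\circ$ of each part. There are at most $\exp(CN^{1/2}\log N)$ representatives. By (2), within a part,

$$|(\lambda-\lambda^\circ)[g]|\le C(N^{-2b-1}+N^bJ^{2-\sigma})\|g\|_{C^s}\le CN^{-2b-1}\|g\|_{C^s}.$$

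Consequently $|Q_\lambda[g]-Q_{\lambda^\circ}[g]|\le CN^{-b-1}\|g\|_{\mathcal E}$.

Suppose the property fails at a large $N$ for $(\lambda,\tau)$. Then:

- (a) more than $N^{3/4}$ indices satisfy (6) for $\lambda^\circ$ with half the threshold;
- (b) $\|Q_{\lambda^\circ}[e]\|_*\le2\tau$.

Condition (a) is deterministic. Fix a pair $(\lambda^\circ,\tau)$ satisfying it. For each index $i$ in (a), choose $j_i$ and a subinterval $I_i'\subset I_{N,i}$ that witness the inequality. Condition on all coefficients other than the $\omega_{Nij_i}$.

The integral $\int_{I_i'}Q_{\lambda^\circ}[e]$ is then an affine function of $\omega_{Nij_i}$ alone, because the bumps of level $N$ have disjoint supports. Its slope exceeds $\tau N/2$ in absolute value. These integrals are conditionally independent, and each lies in $[-2\tau,2\tau]$ with probability at most $4/N\le1/2$. So (b) has probability at most $2^{-N^{3/4}}$.

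There are $O(\log N)$ values of $\tau$. The probability of failure at $N$ is therefore at most $\exp(CN^{1/2}\log N)\,2^{-N^{3/4}}$. This is summable, and the Borel–Cantelli lemma completes the proof. ∎

**Lemma 2** (A signed population with small determinants is nearly unconfounded). *Let $b$ be as in Lemma 1, and suppose Assumptions 3 and 5 hold with $e\in\mathcal E(b)$. Fix $M$ and a regular $\nu$. There are $C$ and $N_1$, depending on none of $\mu$, $\pi_0$, $\rho$ and the law of $W$, such that the following holds.*

*Let $N\ge N_1$ be dyadic, $N^{-b}\le\tau\le N^{-k-6}$ and $\|\lambda\|\le N^b$. Let $f_1,e_1$ be functions on $[0,1]$ with Lipschitz norms at most $M$, where $f_1\ge1/M$ is a density. If*

$$\|\lambda[f]-f_1\|_*\le\tau,\qquad\|\lambda[fe]-f_1e_1\|_*\le\tau,\qquad\|Q_\lambda[e]\|_*\le\tau,$$

*then*

$$\Big|\lambda[\Psi_\nu]-\int f_1(a)e_1(a')\,d\nu\Big|\le C\tau N^{k+5}.$$

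*Proof.* Write $F=\lambda[f]$ and $\epsilon=\tau N^{k+5}\le1/N$.

*Step 1: approximate linear constraints on $\lambda$.* Apply the defining property of $\mathcal E(b)$ with the dyadic number in $(\tau,2\tau]$. For each $l\le m$ there is an interval $I_l=I_{N,i}$ whose index is not bad and which lies within $3N^{-1/4}$ of $a_l$.

For $g\in C^{s-1}(\mathcal U)$, (2) gives $g/f=\sum_jc_j(a)\varphi_j(u)$ with $\|c_j\|_{C^1}\le Cj^{1-\sigma}\|g\|_{C^{s-1}}$. Thus $Q_\lambda[g/f]=\sum_jc_jQ_\lambda[\varphi_j]$. For $j\le J=\lceil N^{1/2}\rceil$, use (3) and the failure of (6). For $j>J$, use $|Q_\lambda[\varphi_j]|\le CN^{2b}$. This yields

$$\Big|\int_{I_l}Q_\lambda[g/f]\Big|\le C(\tau N^{k+2}J^4+N^{2b}J^{2-\sigma})\|g\|_{C^{s-1}}\le C\tau N^{k+4}\|g\|_{C^{s-1}}.$$

For large $N$, we have $w_l:=\int_{I_l}F\ge1/(3MN)-\tau\ge1/(4MN)$. Define

$$x_l(t)=w_l^{-1}\int_{I_l}F(a)\,\xi^\circ(a,t)\,da,\qquad\bar x_l=w_l^{-1}\int_{I_l}\lambda[f\xi]\,da.$$

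Since $Q_\lambda[g/f]=F\,\lambda[\xi g]-\lambda[f\xi]\,\lambda[g]$, we obtain

$$|\lambda[(x_l\circ\iota-\bar x_l)\,g]|\le C\epsilon\|g\|_{C^{s-1}}.\tag{7}$$

*Step 2: the map $x=(x_l)_{l\le m}$ has a smooth left inverse.* In the identity

$$x_l-x^0_l=w_l^{-1}\int_{I_l}F(a)\{\xi^\circ(a,\cdot)-\xi^\circ(a_l,\cdot)\}\,da,$$

split $F$ as $f_1+(F-f_1)$, and apply (3) to each $t$-derivative of the second part. This gives $\|x-x^0\|_{C^s}\le C(N^{-1/4}+\tau N)\le CN^{-1/4}$.

By Assumption 5, the inverse function theorem and a partition of unity, there is a fixed compactly supported $C^s$ map $y^0:\mathbb R^m\to\mathbb R^{d_0}$ with $y^0\circ x^0=\mathrm{id}$ on $\mathcal T$. The extension $\vartheta$ of $y^0\circ x-\mathrm{id}$ to $\mathbb R^{d_0}$ has bounded $C^s$ norm and has $C^1$ norm $O(N^{-1/4})$. For large $N$, therefore, $\mathrm{id}+\vartheta$ is a diffeomorphism. The map $y=(\mathrm{id}+\vartheta)^{-1}\circ y^0$ satisfies $y\circ x=\mathrm{id}$ on $\mathcal T$, and its derivatives up to order $s$ are bounded by $C$.

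*Step 3: factorization.* For $G\in C^s(\mathcal T)$, let $\tilde G$ be its extension composed with $y$. Then $\tilde G\circ x=G$ and $\|\tilde G\|_{C^s(\mathbb R^m)}\le C\|G\|_{C^s}$. Moreover,

$$G(t)-\tilde G(\bar x)=\sum_l\{x_l(t)-\bar x_l\}\int_0^1\partial_l\tilde G[\bar x+r\{x(t)-\bar x\}]\,dr.$$

Each integral has $C^{s-1}$ norm at most $C\|G\|_{C^s}$, whatever $\bar x$ is. Hence (7) gives

$$|\lambda[(G\circ\iota)\,g]-\tilde G(\bar x)\lambda[g]|\le C\epsilon\|G\|_{C^s}\|g\|_{C^s}.\tag{8}$$

Let $\tilde F(a)$ be the value of $\tilde G(\bar x)$ for $G=f^\circ(a,\cdot)$. Since $G\mapsto\tilde G(\bar x)$ is linear with norm at most $C$, we have $\|\tilde F\|_{\rm Lip}\le C$.

*Step 4: conclusion.* We have $\lambda[1]=\int F=1+O(\tau)$. Taking $g=1$ in (8) therefore gives $\|\tilde F-f_1\|_*\le C\epsilon$. Both functions are Lipschitz, so $\sup|\tilde F-f_1|\le C\epsilon^{1/2}$. Thus $\tilde F\ge1/(2M)$ for large $N$.

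Let $\bar e=\lambda[e]$. Taking $g=e(a',\cdot)$ in (8) gives, uniformly in $a$ and $a'$,

$$\lambda[f(a,\cdot)e(a',\cdot)]=\tilde F(a)\bar e(a')+O(\epsilon).\tag{9}$$

At $a'=a$, the hypothesis on $\lambda[fe]$ and (3) imply $\|\tilde F(\bar e-e_1)\|_*\le C\epsilon$. Multiplying by $1/\tilde F$ and using (3) again gives $\|\bar e-e_1\|_*\le C\epsilon$. Finally, integrate (9) against $\nu$:

$$\lambda[\Psi_\nu]-\int f_1e_1\,d\nu=\int\tilde F(a)(\bar e-e_1)(a')\,d\nu+\int(\tilde F-f_1)(a)\,e_1(a')\,d\nu+O(\epsilon).$$

Both integrals on the right are $O(\epsilon)$ because $\nu$ is regular. ∎

**Lemma 3** (Reproducing the strata of a competing law). *Let $\theta_0$ satisfy Assumption 2 with continuous $p_{zy}$. Let $\theta'\in\mathcal M_M$, and let $\Delta\ge D(P_{\theta_0},P_{\theta'})$. For each integer $r\ge1$ and each latent value $v$ of $\theta'$, there is a signed measure $\lambda_{v,r}$ such that $\int\lambda_{v,r}\,d\mu'(v)=\mu$ and*

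$$\|\lambda_{v,r}\|\le Cr^{3d+2\kappa},\qquad\|\lambda_{v,r}[p_{zy}]-p'_{zy}(\cdot,v)\|_*\le C(r^{3d+2\kappa}\Delta+r^{d-s}).$$

*If $P_{\theta'}=P_{\theta_0}$ and the $p'_{zy}$ have bounded $u$-derivatives of every order, the difference is $O(r^{-j})$ for every $j$, uniformly in $a$ and $v$.*

*Proof.* Consider polynomials of degree at most $r$ in each of the $d$ latent coordinates of $\theta'$. Expansion in Legendre polynomials shows that they satisfy $\sup|\ell|\le M^{1/2}(r+1)^d\|\ell\|_{\mathcal L^2(\mu')}$. Let $\ell_1=1,\ell_2,\dots$ be a basis of them that is orthonormal under $\mu'$, and let $\Pi$ be the associated projection. The inequalities of Markov and Jackson give

$$\|\ell_i\|_{C^\kappa}\le Cr^{d+2\kappa},\qquad\sup|g-\Pi g|\le Cr^{d-s}\|g\|_{C^s}.$$

Let $h_1=1$. For $i>1$, let $h_i$ be a bridge of $\ell_i$ under $\theta'$ as in Assumption 6. Set $h_v=\sum_i\ell_i(v)h_i$. Then $\int h_v\,d\mu'(v)=1$ and $\lambda'_{h_v}[g]=\Pi g(v)$. The measure representing $h_v$ has variation at most $Cr^{3d+2\kappa}$.

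Take $\lambda_{v,r}=\lambda_{h_v}$ and compare (5) under the two laws. This gives the displayed bounds. If the observed laws agree, then $\lambda_{h_v}[p_{zy}]=\lambda'_{h_v}[p'_{zy}]$ at every $a$, and Jackson's inequality applies at every order. ∎

## Appendix B. Proof of Theorem 1

Take $b=8k+57$, so that $6b+4\le400k\le\sigma$, and let $\mathcal E_0=\mathcal E(b)$. Let $\theta'\in\mathcal M$ have the same observed law as $\theta_0$. Since $\mu'$ is arbitrary, we use a ridge projection in place of Lemma 3.

By the closed graph theorem, the minimum norm bridge under $\theta'$ is a bounded linear function of $\varphi\in C^s(\mathcal U)$. So $\varphi_j$ has a bridge $h_j$ with $\|h_j\|_2\le Cj^\sigma$.

For large dyadic $N$, set $\delta=N^{-2(k+7)}$ and $J=\lceil\delta^{-1/(\sigma-2)}\rceil$. Let $\Phi=(\varphi_1,\dots,\varphi_J)^\top$ and $\Sigma=\int\Phi\Phi^\top d\mu'$, and define

$$h_v=\Phi(v)^\top(\Sigma+\delta^2I)^{-1}(h_1,\dots,h_J)^\top.$$

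Then $\|h_v\|_2\le C\delta^{-2}J^{\sigma+1}\le C\delta^{-4}$. Also $\lambda'_{h_v}[g]=Rg(v)$, where

$$Rg=\Phi^\top(\Sigma+\delta^2I)^{-1}\int\Phi g\,d\mu'.$$

The operator $I-R$ is a contraction on $\mathcal L^2(\mu')$, and diagonalizing $\Sigma$ gives $\|(I-R)c^\top\Phi\|\le\delta|c|/2$ for $c\in\mathbb R^J$. Splitting (2) at $J$ therefore yields $\|g-Rg\|_{\mathcal L^2(\mu')}\le C\delta\|g\|_{C^s}$.

Let $r_v$ be the vector of the four functions $\lambda_{h_v}[p_{zy}]-p'_{zy}(\cdot,v)$, with norm taken in $\mathcal L^2[0,1]$. By (5), $\lambda_{h_v}[p_{zy}]=\lambda'_{h_v}[p'_{zy}]$, so $\int\|r_v\|^2d\mu'\le C\delta^2$. Thus $V=\{v:\|r_v\|\le\delta^{1/2}\}$ satisfies $\mu'(V^c)\le C\delta$. Put

$$h^*=\frac{1-\int_Vh_v\,d\mu'(v)}{\mu'(V)},\qquad\lambda_v=\lambda_{h_v+h^*}.$$

Then $\int_V\lambda_v\,d\mu'(v)=\mu$ exactly. Moreover,

$$\mu'(V)\,\lambda_{h^*}[p_{zy}]=\int_{V^c}p'_{zy}(\cdot,v)\,d\mu'-\int_V(r_v)_{zy}\,d\mu',$$

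which has $\mathcal L^2$ norm $O(\delta)$.

For $v\in V$, each $\lambda_v[p_{zy}]$ is therefore within $C\delta^{1/2}$ of $p'_{zy}(\cdot,v)$ in $\mathcal L^2$. By (4) and the Cauchy–Schwarz inequality, $\|Q_{\lambda_v}[e]\|_*\le C\delta^{1/2}/\rho$. Also $\|\lambda_v\|\le CN^{8k+56}\le N^b$.

For large $N$, Lemma 2 applies with $f_1=f'(\cdot,v)$, $e_1=e'(\cdot,v)$ and $\tau=C\rho^{-1}N^{-k-7}$. Integrating its conclusion over $V$ gives

$$\Big|\int S\,d\nu-\int S'\,d\nu\Big|\le C\rho^{-1}N^{-2}+C\delta\longrightarrow0.$$

So $S$ and $S'$ have the same integral over every rectangle. They are continuous, hence equal. ∎

## Appendix C. Proof of Theorem 2

Take $\lambda_{v,r}$ from Lemma 3 and put $\Lambda_r[g]=\lambda_{v,r}[\zeta g]$. Note that $\zeta$ is holomorphic and nonzero near $[0,1]$.

*Step 1: a limit exists.* The poles $\varpi$ of expit are nonreal and simple, with residue 1. For each pole let $a_\varpi(u)=(\varpi-\beta_0-\beta_2u)/\beta_1$. Let $\Omega$ be the complex plane with all the segments $a_\varpi([0,1])$ removed. It is connected and contains $\mathbb R$.

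The function $H_r(a)=\Lambda_r[e(a,u)\exp(\gamma_1au)]$ is holomorphic on $\Omega$. On compact subsets it is bounded by a fixed power of $r$. On $[0,1]$ it equals $\lambda_{v,r}[p_{01}-p_{11}]/m_0$, so there $H_{r+1}-H_r=O(r^{-j})$ for every $j$.

By the two-constants theorem (Ransford, 1995), each compact $E\subset\Omega$ admits a compact $E'\subset\Omega$ and $c\in(0,1]$ such that

$$\sup_E|H|\le\Big(\sup_{[0,1]}|H|\Big)^c\Big(\sup_{E'}|H|\Big)^{1-c}$$

for all holomorphic $H$ on $\Omega$. Hence $H_r$ converges locally uniformly on $\Omega$, uniformly in $v$.

Fix one pole $\varpi$. For $G$ holomorphic near its segment and a contour closely surrounding that segment, the residue theorem shows that $\oint H_rG\,da$ is a fixed nonzero multiple of

$$\Lambda_r[G\{a_\varpi(u)\}\exp\{\gamma_1a_\varpi(u)u\}].$$

Thus $\Lambda_r[g]$ converges, uniformly in $v$, for every $g$ holomorphic near $[0,1]$. For every complex neighborhood $B$ of $[0,1]$, the limit satisfies $|\Lambda[g]|\le C_B\sup_B|g|$.

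*Step 2: the limit has finite support.* The function $L(t)=\Lambda[\exp(tu)]$ is entire and of exponential type. It is not identically zero, since $m_z(a)L(\gamma_1a+\gamma_2z)=p'(a,z\mid v)$. Assumption 2(i) under $\theta'$ gives $\Lambda[e(a,\cdot)T(a,\cdot)]=0$, where

$$T(a,u)=\exp(\gamma_1au)\{L(\gamma_1a)\exp(\gamma_2u)-L(\gamma_1a+\gamma_2)\}.$$

This holds on $[0,1]$, hence on $\Omega$. The same contour integration shows that $\Lambda[gT_\varpi]=0$ for every $g$ holomorphic near $[0,1]$, where $T_\varpi(u)=T\{a_\varpi(u),u\}$.

Suppose $T_\varpi\equiv0$. Then $L(t+\gamma_2)=c_1\exp(c_2t)L(t)$, with $c_1\ne0$ and $c_2=-\gamma_2\beta_1/(\gamma_1\beta_2)\neq0$. Iterating gives

$$|L(t+j\gamma_2)|=|L(t)|\exp\{c_2\gamma_2j^2/2+O(|j|)\}$$

for $j\in\mathbb Z$ and bounded real $t$. If $c_2\gamma_2>0$, this contradicts exponential type. If $c_2\gamma_2<0$, the Fourier transform of $L$ on $\mathbb R$ is entire, and it is compactly supported by the Paley–Wiener theorem. Then $L\equiv0$, again a contradiction.

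So $T_\varpi$ has finitely many zeros on $[0,1]$, and $\Lambda$ annihilates every multiple of the polynomial with those zeros. Hence $\Lambda$ is a finite combination of point masses and their derivatives.

*Step 3: the limit is a point mass.* Symmetrizing the identity of Step 2 gives, for all real $a$ and $t=\gamma_1a$,

$$(\Lambda\otimes\Lambda)\big[\exp\{t(u+u')\}\,(u-u')^2R_a(u,u')\big]=0,\tag{10}$$

where

$$(u-u')^2R_a=\{\exp(\gamma_2u)-\exp(\gamma_2u')\}\{e(a,u)-e(a,u')\}\exp(-\beta_0-\beta_1a).$$

Let $\beta_1a\to-\infty$. Then $R_a$ converges, with all derivatives, to a function with no zeros on $[0,1]^2$. Order the support points of $\Lambda$ so that $tu_1>tu_2>\cdots$, and let $n_i$ be the highest derivative order at $u_i$.

If $n_1\ge1$, the left side of (10) is asymptotic to a nonzero multiple of $t^{2n_1-2}\exp(2tu_1)$. Indeed, the combinatorial factor in the leading term is $2n_1(n_1-1)-2n_1^2\ne0$. If $n_1=0$ and $u_2$ exists, it is asymptotic to a nonzero multiple of $t^{n_2}\exp\{t(u_1+u_2)\}$. Both cases are impossible, so $\Lambda$ is a multiple of a point mass at some $u(v)$.

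Since $\lambda_{v,r}[1]=\int\lambda_{v,r}[f]\,da\to1$, we have $\lambda_{v,r}[g]\to g\{u(v)\}$ for every $g$ holomorphic near $[0,1]$. It follows that $p'_{zy}(\cdot,v)=p_{zy}\{\cdot,u(v)\}$. Therefore $\lambda_{v,r}[f(a,\cdot)e(a',\cdot)]\to f'(a,v)e'(a',v)$, uniformly in $v$. Integration against $\mu'$ gives $S=S'$. ∎

## Appendix D. Proof of Theorem 3

Let $b=2(k+6)/\eta$ and $\gamma=(3d+2\kappa)/(s-d)$. The definition of $\eta$ gives $\sigma\ge6b+4$ and $\gamma\le\eta/4$. Take $\mathcal E_1=\mathcal E(b)$.

*Part (i).* Let $\Delta$ be any positive upper bound on $D(P_{\theta'},P_{\theta_0})$. Since $0\le\psi\le1$, we may assume that $\Delta$ is small. Apply Lemma 3 with $r=\lceil\Delta^{-1/(s-d)}\rceil$ and write $\lambda_v=\lambda_{v,r}$. Then

$$\|\lambda_v\|\le C\Delta^{-\gamma},\qquad\|\lambda_v[p_{zy}]-p'_{zy}(\cdot,v)\|_*\le C\Delta^{1-\gamma}.$$

Each $\lambda_v[p_{zy}]$ has Lipschitz norm at most $C\Delta^{-\gamma}$. Replacing the factors in (4) one at a time and using (3), we obtain

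$$\|Q_{\lambda_v}[e]\|_*\le\tau:=C\rho^{-1}\Delta^{1-2\gamma}.$$

Choose a dyadic $N\in[\Delta^{-1/b},2\Delta^{-1/b})$. Then $\|\lambda_v\|\le N^b$, $\tau\ge N^{-b}$, and $\tau N^{k+6}\le C\rho^{-1}\Delta^{1-\eta}$. If $\tau N^{k+6}>1$, the claim is trivial. Otherwise, apply Lemma 2 with $f_1=f'(\cdot,v)$, $e_1=e'(\cdot,v)$ and the measure $\nu$ of the policy. Integrating against $\mu'$ proves (i).

*Part (ii).* The sets defining $D$ form a Vapnik–Chervonenkis class, so $E_\theta D(\mathbb P_n,P_\theta)\le Cn^{-1/2}$. For $\theta\in\mathcal N_n$,

$$D(P_{\hat\theta},P_{\theta_0})\le2D(\mathbb P_n,P_\theta)+n^{-1}+n^{-1/2}.$$

Apply (i) to both $\hat\theta$ and $\theta$, and use Jensen's inequality.

*Part (iii).* Let $P_u$ and $K_u$ be the laws of $(A,Z,Y)$ and of $W$ given $U=u$. Let $\bar P$ and $\bar K$ be their averages under $\mu$. For small $t>0$,

$$P^t_u=(1+t)P_u-t\bar P,\qquad K^t_u=\frac{K_u+t\bar K}{1+t}$$

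are probability laws. Expanding the product shows that $\int P_u^t\otimes K^t_u\,d\mu=P_{\theta_0}$.

Define $\theta_t$ to have these kernels $K^t_u$, the same $\mu$, and the functions $f_t,\pi_t,e_t$ of $P^t_u$, but with $Z$ and $Y$ independent given $(A,U)$. These functions are within $O(t)$ of $f,\pi,e$ in $\mathcal E$. If $h$ is a bridge under $\theta_0$, then $(1+t)h-tE\{h(W)\}$ is a bridge of the same function under $\theta_t$. Hence $\theta_t\in\mathcal M_M$ for small $t$.

By (4), imposing independence changes each of the four cell densities of $P^t_u$ by $\pm\rho Q_\lambda[e]/f_t$, where $\lambda=(1+t)\delta_u-t\mu$. This change is $O(\rho t)$ because $Q_{\delta_u}[e]=0$. The cell densities are bounded below. So the Kullback–Leibler divergence between the two laws of $(U,O)$, and hence between $P_{\theta_t}$ and $P_{\theta_0}$, is $O(\rho^2t^2)$.

With bars denoting averages under $\mu$,

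$$f_t=f+t(f-\bar f),\qquad e_t=e+t\,(e\bar f-\overline{fe})/f+O(t^2).$$

Substitution gives $\psi(\theta_t)=\psi(\theta_0)+t\Gamma+O(t^2)$.

Take $t=c\min\{1,\rho^{-1}n^{-1/2}\}$ with $c$ small. By Pinsker's inequality, $\theta_t\in\mathcal N_n$ and the laws of the two samples are within $1/2$ in total variation. Le Cam's two-point argument bounds the maximal risk below by $|\psi(\theta_t)-\psi(\theta_0)|/4\ge|\Gamma|t/8$. ∎

## Appendix E. Proof of Proposition 1

*Part (i).* Let $\mathsf m\le K_u$ be the common lower bound, and let $|\mathsf m|$ be its mass. Write $\langle g,g'\rangle_a=\int gg'f(a,\cdot)\,d\mu$. For $a$ near $q(a_0)$, let $R(a,\cdot)$ be the residual of $\alpha(a_0,\cdot)$ after projection on $\{1,\pi(a,\cdot)\}$ in this inner product. Set $B=\chi(a)R$, where $\chi\ge0$ is a narrow smooth bump at $q(a_0)$. Then $B\in\mathcal E$.

Keep the law of $(U,A,Z,W)$. For small $t\neq0$, set

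$$P(Y=1\mid a,z,u,w)=e(a,u)+tB(a,u)\frac{d\mathsf m}{dK_u}(w).$$

The weakened assumptions hold, with outcome regression $e+t|\mathsf m|B$. The observed law is unchanged because $\langle B,1\rangle_a=\langle B,\pi\rangle_a=0$. The target changes by

$$t|\mathsf m|\int\langle B\{q(a),\cdot\},\alpha(a,\cdot)\rangle_{q(a)}\,da.$$

The integrand is positive at $a_0$ by linear independence. It is nonnegative everywhere if the bump is narrow enough. So the change is nonzero.

*Part (ii).* The observed law is $\sum_uP_u\otimes\mathsf m_u$, where $\mathsf m_u=\mu(u)K_u$. For small $t\in\mathbb R^{K-1}$, replace $P_1$ by $P_1+\sum_{u>1}t_uP_u$, and replace $\mathsf m_u$ by $\mathsf m_u-t_u\mathsf m_1$ for $u>1$. After normalization, this is a latent law with the same observed law. It satisfies Assumptions 2(ii) and 4.

It satisfies Assumption 2(i) exactly when the $J$ determinants of the $(Z,Y)$ tables of the new $P_1$ vanish. At $t=0$, the derivative in $t_u$ of the determinant at dose $a$ is

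$$f(a,1)f(a,u)\{\pi(a,u)-\pi(a,1)\}\{e(a,u)-e(a,1)\}.$$

The derivative of $\psi$ is

$$-\mu(1)\sum_af\{q(a),u\}[e\{q(a),u\}-e\{q(a),1\}]\{\alpha(a,u)-\alpha(a,1)\}.$$

The latter gradient does not involve $\pi$. It is nonzero for generic $(f,e)$, because $q$ is not the identity. The other $J$ gradients can be given arbitrary directions by the choice of $\pi$. Since $K-1\ge J+1$, the $J+1$ gradients are linearly independent for some parameter value, and therefore for almost every one. By the implicit function theorem, $\psi$ can then be varied while all the determinants remain zero. ∎
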